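# A Short Proof of the Convergence of Conditional Accelerated Lazy Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Lan, Pokutta, Zhou and Zink (2017) on conditional accelerated lazy stochastic gradient descent, with its general parameters and its constants. A single potential function counts the calls to the weak separation oracle. It replaces the division of a run into epochs, regimes and phases. The proof also removes a logarithmic term from the inner iteration bound, and the failure probability $\Lambda$ enters the total bound only through an additive $\log(1/\Lambda)$.

## 1. Introduction

Conditional gradient (CG) methods, which go back to Frank and Wolfe (1956), access the feasible region through a linear optimization (LO) oracle and need no projections. The problem of interest is

$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$

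where $X\subseteq\mathbb R^n$ is compact and convex, and $f$ is convex with

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad\forall x,y\in X.\tag{1.2}$$

In high dimension these methods need order $1/\epsilon$ LO calls to reach accuracy $\epsilon$ (Jaggi, 2013; Lan, 2013). The conditional gradient sliding method of Lan and Zhou (2016) attains this bound with an optimal number of gradient evaluations, by running CG on the subproblems of an accelerated method. Adaptive variants are given by Nazari and Ouyang (2020) and Takahashi (2026). In another direction, Braun et al. (2019) introduced lazy conditional gradient (LCG) methods, which use a cheaper weak separation oracle. Lan et al. (2017) combined the two in the conditional accelerated lazy stochastic gradient descent (CALSGD) method. Their main result, Theorem 3, leads to $\mathcal O(1/\epsilon^2)$ stochastic gradients and $\mathcal O(1/\epsilon)$ weak separation calls.

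Their count of weak separation calls rests on the analysis of Braun et al. (2019, Theorem 4.2); see also the monograph of Braun et al. (2025). That analysis maintains a bound on the primal error in terms of the current threshold and cuts the run into epochs of constant threshold. It bounds the length of an epoch separately for large and small thresholds, and then sums a geometric series. Lan et al. (2017) append a second phase, again with two cases, to certify the duality gap. The later proofs for parameter-free lazy methods that we know of also proceed by epochs; an example is Tsuji et al. (2021, Theorem 3.6).

**Contributions**

Our main contribution is a direct count of the oracle calls. For an objective $\phi$ with curvature $C$, a threshold $\Phi$ and an oracle accuracy $\alpha$, put $\rho=\alpha C/\Phi$ and consider

$$E=\rho(\rho+1)\cdot\frac{2(\phi(u)-\phi^*)}{C}.$$

A positive call lowers $E$ by at least $1$. A negative call raises $E$ by at most $7$ times the increase in $\rho$. Since $E\ge0$, this bounds the number of calls. No invariant, epochs, regimes or second phase are needed.

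The rest of the analysis is shortened as well. One recursion gives both error bounds of the main theorem, without an auxiliary lemma on sequences or summation by parts. One application of Markov's inequality gives the high-probability bound. We thereby obtain Theorems 1, 3 and 6 and Corollaries 4 and 5 of Lan et al. (2017), without invoking any earlier convergence result.

Several ingredients are known. The weight $t(t+1)$, with $t$ the iteration counter, is standard in potential function proofs (see Bansal and Gupta, 2019). What we believe to be new is to replace $t$ by $\rho$ and let the potential count the calls. The estimates for a single CG step are the usual ones (Jaggi, 2013; Braun et al., 2019; Tsuji et al., 2021). The inequalities for a single outer step are those of Tseng (2008), Lan (2012) and Lan and Zhou (2016), which we only arrange more economically.

### 1.1 Notation and terminology

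The norm is that of the inner product $\langle\cdot,\cdot\rangle$, and logarithms are binary. We write $D_X>0$ for the diameter of $X$ and $x^*$ for an arbitrary solution of (1.1). Condition (1.2) gives

$$f(y)\le f(x)+\langle f'(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad\forall x,y\in X.\tag{1.3}$$

A differentiable convex function $\phi$ has *curvature* at most $C>0$ if

$$\phi(u+\lambda(v-u))\le\phi(u)+\lambda\langle\phi'(u),v-u\rangle+\tfrac{\lambda^2}{2}C,\qquad\forall u,v\in X,\ \lambda\in[0,1].\tag{1.4}$$

This is the definition of Braun et al. (2019), on whose theorem Lan et al. (2017) rely, although the latter display only the case $\lambda=1$. We put $\phi^*:=\min_X\phi$ and define the *duality gap* by

$$\operatorname{gap}_\phi(u):=\max_{v\in X}\langle\phi'(u),u-v\rangle.$$

By convexity, $\phi(u)-\phi^*\le\operatorname{gap}_\phi(u)$.

## 2. Conditional Accelerated Lazy Stochastic Gradient Descent

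We first recall the method, then analyze its inner procedure, and finally prove the main theorem.

### 2.1 The algorithm

At a point $z\in X$, a stochastic first-order (SFO) oracle draws a fresh independent sample $\xi$ and returns a vector $F'(z,\xi)$ with

$$\mathbb E[F'(z,\xi)]=f'(z),\qquad\mathbb E\|F'(z,\xi)-f'(z)\|^2\le\sigma^2.\tag{2.1}$$

---

**Algorithm 1** CALSGD (Lan et al., 2017)

**Input:** $x_0=y_0\in X$, iteration limit $N$, accuracy $\alpha\ge1$, parameters $\beta_k>0$, $\gamma_k\in[0,1]$, $\eta_k>0$, and batch sizes $B_k\ge1$.

**For** $k=1,\dots,N$:

1. Set $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$ and $g_k=\frac1{B_k}\sum_{j=1}^{B_k}F'(z_k,\xi_{k,j})$.
2. Let $x_k$ be the output of Procedure 1 below, started at $x_{k-1}$ with tolerance $\eta_k$, on the function
$$\psi_k(x):=\langle g_k,x-x_{k-1}\rangle+\tfrac{\beta_k}2\|x-x_{k-1}\|^2.$$
3. Set $y_k=(1-\gamma_k)y_{k-1}+\gamma_kx_k$.

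**Output:** $y_N$.

---

We have chosen the additive constant in $\psi_k$ so that $\psi_k(x_{k-1})=0$, which does not affect the iterates. Let $\mathbb E_k$ denote expectation conditional on the first $k-1$ outer iterations. Since variances of independent samples add, the error $\delta_k:=g_k-f'(z_k)$ satisfies

$$\mathbb E_k\delta_k=0,\qquad\mathbb E_k\|\delta_k\|^2\le\sigma^2/B_k.\tag{2.2}$$

### 2.2 The parameter-free lazy conditional gradient procedure

The weak separation oracle $\mathrm{LOsep}_X(c,u,\Phi,\alpha)$ of Lan et al. (2017) returns a point $v\in X$ such that either

1. $\langle c,u-v\rangle>\Phi/\alpha$, or
2. $v$ maximizes $\langle c,u-\cdot\rangle$ over $X$, and the maximum is at most $\Phi$.

We say that a call is *positive* if the returned point satisfies the inequality in 1, and *negative* otherwise. This is the test that the procedure performs. A negative call therefore returns a maximizer, and its value is at most $\Phi/\alpha$.

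---

**Procedure 1** Parameter-free LCG (Lan et al., 2017)

**Input:** convex function $\phi$, point $u_0\in X$, accuracy $\alpha\ge1$, tolerance $\eta>0$.

Compute $\Phi_0=\max\{\operatorname{gap}_\phi(u_0),\eta\}$ with one LO call.

**For** $t=0,1,\dots$:

1. Set $v_t=\mathrm{LOsep}_X(\phi'(u_t),u_t,\Phi_t,\alpha)$.
2. If the call is negative and $\Phi_t=\eta$, **return** $u_t$.
3. Set $\Phi_{t+1}=\Phi_t$ if the call is positive, and $\Phi_{t+1}=\max\{\Phi_t/2,\eta\}$ otherwise.
4. Let $u_{t+1}$ minimize $\phi$ on the segment $[u_t,v_t]$.

---

The original initialization is $\Phi_0=\operatorname{gap}_\phi(u_0)$. Taking the maximum with $\eta$ changes nothing unless $u_0$ already meets the tolerance. Some convention is needed in that case, because the original bound, (2.4) below, tends to $-\infty$ as $\Phi_0\to0$.

**Theorem 1** *Let $\phi$ have curvature at most $C$, and put $s:=\alpha C/\Phi_0$ and $r:=\alpha C/\eta$. Procedure 1 stops at a point $\bar u\in X$ with $\operatorname{gap}_\phi(\bar u)\le\eta$. The number $T$ of oracle calls, including the initial LO call, satisfies*

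$$T\le\log\tfrac{\Phi_0}{\eta}+2+\alpha(3+7r-5s).\tag{2.3}$$

*In particular, with $\kappa:=4\alpha\lceil\log\frac{\Phi_0}{\alpha C}\rceil+\log\frac{\Phi_0}\eta$,*

$$T\le\begin{cases}\kappa+\frac{8\alpha^2C}{\eta}+2,&\eta<\alpha C,\\[2pt]\kappa+4\alpha+\frac{4\alpha^2C}{\eta}+2,&\eta\ge\alpha C.\end{cases}\tag{2.4}$$

**Proof** Define

$$e_t:=\frac{2(\phi(u_t)-\phi^*)}C,\qquad G_t:=\frac{\langle\phi'(u_t),u_t-v_t\rangle}C,\qquad\rho_t:=\frac{\alpha C}{\Phi_t},\qquad E_t:=\rho_t(\rho_t+1)e_t.$$

Then $\rho_0=s$ and $\rho_t\le\rho_{t+1}\le\min\{2\rho_t,r\}$. In any iteration that does not return, the line search and (1.4) give

$$e_{t+1}\le e_t-2\lambda G_t+\lambda^2,\qquad\forall\lambda\in[0,1].\tag{2.5}$$

At a positive call, $G_t>1/\rho_t$ and $\rho_{t+1}=\rho_t$. Taking $\lambda=1/(\rho_t+1)$ in (2.5) yields $e_t-e_{t+1}\ge\lambda(2/\rho_t-\lambda)\ge\lambda/\rho_t$, that is,

$$E_{t+1}-E_t\le-1.\tag{2.6}$$

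At a negative call, $CG_t=\operatorname{gap}_\phi(u_t)$, so $e_t\le2G_t\le2/\rho_t$. Taking $\lambda=0$ in (2.5) yields $e_{t+1}\le e_t\le2/\rho_t$, and taking $\lambda=1$ yields $e_{t+1}\le1$. Hence $(3\rho_t+1)e_{t+1}\le7$, and

$$E_{t+1}-E_t\le(\rho_{t+1}-\rho_t)(\rho_{t+1}+\rho_t+1)\,e_{t+1}\le7(\rho_{t+1}-\rho_t).\tag{2.7}$$

We have $E_t\ge0$, and $E_0\le2\alpha(s+1)$ because $\phi(u_0)-\phi^*\le\Phi_0$. Summing (2.6) and (2.7) over any initial part of the run shows that the number of positive calls is at most

$$2\alpha(s+1)+7(r-s)\le\alpha(2+7r-5s).$$

The halving rule allows at most $\lceil\log(\Phi_0/\eta)\rceil+1$ negative calls. So the procedure stops, and its last call certifies $\operatorname{gap}_\phi(\bar u)\le\eta$. Adding the initial LO call and using $\alpha\ge1$ gives (2.3).

To deduce (2.4), note that $1+7r=\frac34(8r)+\frac14(4+4r)$ and that $\log s\le s-\frac12$ for all $s>0$. Therefore

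$$3+7r-5s=(1+7r)+(2-5s)\le\max\{8r,\,4+4r\}+4\lceil\log\tfrac1s\rceil.$$

The two entries of the maximum are the two cases of (2.4). ∎

### 2.3 The convergence properties of CALSGD

Let $\Gamma_1:=1$ and $\Gamma_k:=(1-\gamma_k)\Gamma_{k-1}$ for $k\ge2$. The next result is Theorem 3 of Lan et al. (2017). Its statement divides by $\Gamma_k$, so it is understood that $\gamma_k<1$ for $k\ge2$. If $\beta_k=L\gamma_k$, the noise term is read as $0$ when $\sigma=0$ and as $+\infty$ otherwise.

**Theorem 2** *Assume (2.1), $\gamma_1=1$, and $L\gamma_k\le\beta_k$ for all $k$. Put*

$$c_k:=\frac{\beta_k\gamma_k}{\Gamma_k},\qquad\omega_k:=\eta_k+\frac{\sigma^2}{2B_k(\beta_k-L\gamma_k)}.$$

*a) If $\{c_k\}$ is nondecreasing, then for all $k\ge1$,*

$$\mathbb E[f(y_k)-f^*]\le\frac{\beta_k\gamma_k}2D_X^2+\Gamma_k\sum_{i=1}^k\frac{\gamma_i\omega_i}{\Gamma_i}.$$

*b) If $\{c_k\}$ is nonincreasing, then for all $k\ge1$,*

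$$\mathbb E[f(y_k)-f^*]\le\frac{\beta_1\Gamma_k}2\|x_0-x^*\|^2+\Gamma_k\sum_{i=1}^k\frac{\gamma_i\omega_i}{\Gamma_i}.$$

*c) Let $\Phi_0^k$ be the initial threshold in the $k$-th outer iteration. The number $T_k$ of LO and $\mathrm{LOsep}_X$ calls in that iteration satisfies (2.3) and (2.4) with $C=\beta_kD_X^2$, $\eta=\eta_k$ and $\Phi_0=\Phi_0^k$.*

**Proof** The quadratic $\psi_k$ has curvature at most $\beta_kD_X^2$. Theorem 1 thus gives part c), as well as $\operatorname{gap}_{\psi_k}(x_k)\le\eta_k$. Expanding $\psi_k$ about $x_k$, we obtain

$$\psi_k(x_k)+\tfrac{\beta_k}2\|x_k-x^*\|^2=\psi_k(x^*)+\langle\psi_k'(x_k),x_k-x^*\rangle\le\psi_k(x^*)+\eta_k.\tag{2.8}$$

We now compare both values of $\psi_k$ with $f$. With $d:=x_k-x_{k-1}$ we have $y_k-z_k=\gamma_kd$, so (1.3) and Young's inequality give

$$\begin{aligned}f(y_k)&\le f(z_k)+\gamma_k\Big[\psi_k(x_k)-\langle\delta_k,d\rangle-\tfrac{\beta_k-L\gamma_k}2\|d\|^2\Big]\\&\le f(z_k)+\gamma_k\Big[\psi_k(x_k)+\tfrac{\|\delta_k\|^2}{2(\beta_k-L\gamma_k)}\Big].\end{aligned}\tag{2.9}$$

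Likewise $(1-\gamma_k)y_{k-1}+\gamma_kx^*-z_k=\gamma_k(x^*-x_{k-1})$, so convexity and (2.2) give

$$\begin{aligned}(1-\gamma_k)f(y_{k-1})+\gamma_kf^*&\ge f(z_k)+\gamma_k\langle f'(z_k),x^*-x_{k-1}\rangle\\&=f(z_k)+\gamma_k\Big[\mathbb E_k\psi_k(x^*)-\tfrac{\beta_k}2\|x_{k-1}-x^*\|^2\Big].\end{aligned}\tag{2.10}$$

Let $R:=D_X$ in part a) and $R:=0$ in part b), and put $q_k:=\frac12(\|x_k-x^*\|^2-R^2)$. In both parts $c_kq_{k-1}\le c_{k-1}q_{k-1}$ for $k\ge2$, since $q_{k-1}\le0$ in a) and $q_{k-1}\ge0$ in b).

Insert (2.8) into (2.9), take $\mathbb E_k$, and apply (2.2) and (2.10). The result is

$$\mathbb E_k[f(y_k)-f^*+\beta_k\gamma_kq_k]\le(1-\gamma_k)(f(y_{k-1})-f^*)+\beta_k\gamma_kq_{k-1}+\gamma_k\omega_k.$$

Set $V_0:=\beta_1q_0$ and $V_k:=(f(y_k)-f^*)/\Gamma_k+c_kq_k$ for $k\ge1$. Dividing by $\Gamma_k$, and using $\gamma_1=1$ when $k=1$, we get

$$\mathbb E_kV_k\le V_{k-1}+\gamma_k\omega_k/\Gamma_k.$$

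Take expectations, sum, and use $q_k\ge-R^2/2$ to conclude that

$$\mathbb E[f(y_k)-f^*]\le\frac{\beta_k\gamma_k}2R^2+\beta_1\Gamma_kq_0+\Gamma_k\sum_{i=1}^k\frac{\gamma_i\omega_i}{\Gamma_i}.$$

For $R=D_X$ we have $q_0\le0$, which gives a). For $R=0$ this is b). ∎

Parts a) and b) use the inner procedure only through $\operatorname{gap}_{\psi_k}(x_k)\le\eta_k$. They therefore hold for either initialization of $\Phi_0$, and also for $\eta_k=0$ if the subproblems are solved exactly.

We turn to the parameter choices in Corollaries 4 and 5 of Lan et al. (2017). The first is

$$\beta_k=\tfrac{4L}{k+2},\quad\gamma_k=\tfrac3{k+2},\quad\eta_k=\tfrac{LD^2}{k(k+1)},\quad B_k=\Big\lceil\tfrac{\sigma^2(k+2)^3}{L^2D^2}\Big\rceil,\quad\text{with }D=D_X.\tag{2.11}$$

The second fixes $N$ in advance and uses an estimate $D>0$ with $\|x_0-x^*\|\le D\le D_X$:

$$\beta_k=\tfrac{3L}k,\quad\gamma_k=\tfrac2{k+1},\quad\eta_k=\tfrac{2LD^2}{Nk},\quad B_k=\Big\lceil\tfrac{\sigma^2N(k+1)^2}{L^2D^2}\Big\rceil.\tag{2.12}$$

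If $\sigma=0$, we take $B_k=1$.

**Corollary 3** *For every $N\ge1$, the choices (2.11) and (2.12) give, respectively,*

$$\mathbb E[f(y_N)-f^*]\le\frac{6LD^2}{(N+2)^2}+\frac{9LD^2}{2(N+1)(N+2)}\qquad\text{and}\qquad\mathbb E[f(y_N)-f^*]\le\frac{8LD^2}{N(N+1)}.$$

*Let $0<\epsilon\le LD^2$, $N=\lceil\sqrt{11LD^2/\epsilon}\,\rceil$ and $\theta:=\|f'(x^*)\|/(LD_X)$. For either choice, $\mathbb E[f(y_N)-f^*]\le\epsilon$, and the number of SFO calls is*

$$\mathcal O\Big\{\sqrt{\tfrac{LD^2}\epsilon}+\tfrac{\sigma^2D^2}{\epsilon^2}\Big\}.\tag{2.13}$$

*For any $\Lambda\in(0,1)$, with probability at least $1-\Lambda$ the number of LO and $\mathrm{LOsep}_X$ calls is*

$$\mathcal O\Big\{\tfrac{\alpha^2LD_X^2}\epsilon+\sqrt{\tfrac{LD^2}\epsilon}\,\log(\theta+3)+\log\tfrac1\Lambda\Big\}.\tag{2.14}$$

*The implied constants are absolute.*

**Proof** Under (2.11), we have $\Gamma_k=\frac6{k(k+1)(k+2)}$ and $\beta_k-L\gamma_k=\frac L{k+2}$. Hence $c_k=\frac{2Lk(k+1)}{k+2}$ increases and $\gamma_k\omega_k/\Gamma_k\le(\frac12+\frac14)LD^2$. Theorem 2.a) gives the first error bound.

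Under (2.12), we have $\Gamma_k=\frac2{k(k+1)}$ and $\beta_k-L\gamma_k\ge\frac Lk$. Hence $c_k=3L$ and $\gamma_k\omega_k/\Gamma_k\le(2+\frac12)LD^2/N$. Theorem 2.b) gives the second error bound.

Both bounds are at most $11LD^2/N^2$. In both cases $B_k\le1+\sigma^2(N+2)^3/(L^2D^2)$, and summing over $k\le N$ proves (2.13).

For (2.14), let $K:=4ND_X^2/D^2\ge4$. For $k\le N$, both choices satisfy

$$\beta_kD_X^2/\eta_k\le K,\qquad LD_X^2/\eta_k\le K^2,\qquad\sigma^2/B_k\le L^2D_X^2.$$

By (1.2) and (2.2), $\mathbb E_k\|g_k\|\le(\theta+2)LD_X$. Since $\Phi_0^k\le\eta_k+D_X\|g_k\|$, it follows that

$$\mathbb E_k[\Phi_0^k/\eta_k]\le m:=(\theta+3)K^2.\tag{2.15}$$

Successive conditioning gives $\mathbb E\prod_{k=1}^N(\Phi_0^k/\eta_k)\le m^N$. By Markov's inequality, this product is at most $m^N/\Lambda$ with probability at least $1-\Lambda$. On that event, (2.3) and $2\log K\le K$ yield

$$\begin{aligned}\sum_{k=1}^NT_k&\le N\log m+\log\tfrac1\Lambda+N(2+3\alpha+7\alpha^2K)\\&\le10\alpha^2NK+N\log(\theta+3)+\log\tfrac1\Lambda.\end{aligned}$$

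As $NK=\mathcal O(LD_X^2/\epsilon)$, this proves (2.14). ∎

Lan et al. (2017) treat $\alpha$ and $\theta$ as constants and state the bound

$$\mathcal O\Big\{\sqrt{\tfrac{LD_X^2}\epsilon}\log\tfrac{LD_X^2}{\Lambda\epsilon}+\tfrac{LD_X^2}\epsilon\Big\}.$$

This follows from (2.14), in which $\log(1/\Lambda)$ is no longer multiplied by the number of outer iterations.

## 3. Deterministic CALSGD

With exact gradients, $\sigma=0$ and $\omega_k=\eta_k$. Theorem 2 then becomes Theorem 6 of Lan et al. (2017). This includes the boundary case $\beta_k=L\gamma_k$, since (2.9) does not need Young's inequality when $\delta_k=0$.

In Corollary 3, the estimate (2.15) now holds without the expectation. The method therefore uses $\mathcal O(\sqrt{LD^2/\epsilon})$ gradients, and (2.14) holds with certainty and without the term $\log(1/\Lambda)$.

## 4. Generalization to a weaker oracle

The proof of Theorem 1 uses the maximizer that a negative call returns. The oracle of Braun et al. (2019) gives less: a negative call returns no point and only certifies $\operatorname{gap}_\phi(u_t)\le\Phi_t$. The same potential replaces the epoch argument in that setting too.

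**Theorem 4** *Run Procedure 1 with this weaker oracle, setting $u_{t+1}=u_t$ after a negative call. If $\phi$ has curvature at most $C$, the procedure returns a point with duality gap at most $\eta$, and the number of weak separation calls is at most*

$$\frac{6\alpha^2C}\eta+(2\alpha+1)\Big(\Big\lceil\log\frac{\Phi_0}\eta\Big\rceil+1\Big).$$

**Proof** We keep the notation from the proof of Theorem 1. Inequality (2.6) and the bound $E_0\le2\alpha(s+1)$ are unchanged. At a negative call that does not end the run, $e_{t+1}=e_t\le2\alpha/\rho_t$. Since $\rho_{t+1}\le2\rho_t$,

$$E_{t+1}-E_t\le(\rho_{t+1}-\rho_t)(3\rho_t+1)\frac{2\alpha}{\rho_t}\le6\alpha(\rho_{t+1}-\rho_t)+2\alpha.$$

There are at most $\ell:=\lceil\log(\Phi_0/\eta)\rceil$ such calls. Summing as before, the number of positive calls is at most

$$2\alpha(s+1)+6\alpha(r-s)+2\alpha\ell\le6\alpha r+2\alpha(\ell+1).$$

There are at most $\ell+1$ negative calls in total, and the last one certifies the duality gap. ∎
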